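\documentclass[11pt, onecolumn]{IEEEtran}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{fullpage}
\allowdisplaybreaks
\newcommand{\bs}{\boldsymbol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Pb}{\mathcal{P}_b}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tr}{\operatorname{tr}}

\title{Optimal Confidence Intervals For The Recovery Error From Cross Validation In Gaussian Compressed Sensing With Unknown Impulse Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
Cross validation (CV) in compressed sensing sets aside $m_{cv}$ measurements to judge a reconstruction whose error $\eps$ cannot be observed. The existing CV confidence interval for this error under mixed Gaussian and impulse noise requires the distribution of the impulses. Here we find the shortest possible interval when only a bound $b<1$ on their rate is known. We assume a Gaussian sensing matrix, iid impulses independent of it, and $m_{cv}\to\infty$ with $m_{cv}=o(N)$, where $N$ is the signal dimension. Intervals are for $\eps^2$, and their lengths are relative to $\eps^2+\sigma^2$, where $\sigma$ is the known Gaussian noise level. If $m_{cv}\ll\sqrt N\log N$, the optimal length is asymptotic to $2\kappa_b/\log m_{cv}$. We characterize $\kappa_b$ for every $b$ and show that it equals $-\log(1-2b)$ for $b\le\sqrt2-1$. If $m_{cv}\gg\sqrt N\log N$, the optimal length has order $\sqrt N/m_{cv}$, and we again find the exact constant. In this regime one construction, which needs neither $\sigma$ nor the impulse distribution, comes arbitrarily close to the local minimax length at every impulse distribution. Finally, for $\sigma=0$, $s$-sparse errors and a small clean fraction $\alpha=1-b\lesssim 1/\sqrt{\log(2N/\alpha)}$, estimating $\eps$ within a factor of two takes $\min\{s/\alpha,\sqrt N/\alpha^2\}$ measurements, up to logarithmic factors.
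\end{abstract}

\textbf{Key:} Compressed sensing, Cross validation, Impulse noise, Confidence intervals, Minimax bounds

\section{Introduction}
\label{sec:intro}
Compressed sensing (CS) acquires a signal $\bs x\in\R^N$ through $m\ll N$ linear measurements $\bs y=\bs{\Phi x}+\bs\eta$, where $\bs\Phi$ is the sensing matrix and $\bs\eta$ is noise \cite{Candes2008}. Error bounds for a reconstruction $\hat{\bs x}$ depend on how sparse $\bs x$ is, which the user rarely knows. Cross validation (CV) replaces such bounds by evidence from the data \cite{Boufounos2007}. One withholds $m_{cv}$ measurements $\bs y_{cv}$, with rows $\bs\Phi_{cv}$, and examines the residual $\bs y_{cv}-\bs\Phi_{cv}\hat{\bs x}$.

The $\ell_2$ norm of this residual yields a confidence interval for the recovery error $\eps:=\|\bs x-\hat{\bs x}\|_2$ when there is no noise \cite{Ward2009}, and when the noise is Gaussian with known variance \cite{Zhang2016}. Gurjarpadhye, Bhatnagar and Rajwade \cite{GBR2021} treat mixed Gaussian and impulse noise through the $\ell_1$ norm. The endpoints of their interval contain the rate, mean and variance of the impulses. The related intervals of \cite{Lopes2016} also use a known noise distribution. This leaves open what CV can certify about $\eps$ in the situation for which it is intended, where the noise distribution is unavailable.

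Two lines of work in statistics are closest to this question. The first estimates the variance of a contaminated Gaussian sample from its characteristic function \cite{CaiJin2010,KotekalGao2024}. For a fixed contamination rate $b<1/2$ and $n$ samples, the optimal relative error is known to have order $b/\log n$ \cite{KotekalGao2024}. There is no sensing matrix in that problem. The second estimates signal strength in regression with unknown noise variance, at the rate $\sqrt N/n$ \cite{Dicker2014,Janson2017,Verzelen2018,Kong2018}. Those methods assume Gaussian noise or finite moments, and their errors grow with the power of the impulses. Under arbitrary contamination, \cite{Xie2025} constructs intervals for a single regression coefficient. For a clean fraction $\alpha$, the work in \cite{DGKLP2025} proves a lower bound of about $\sqrt N/\alpha^2$ for statistical query algorithms in a related testing problem.

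In this paper, we determine the shortest confidence interval for $\eps^2$ that can be computed from the CV data, for a Gaussian sensing matrix and iid impulses of unknown distribution. For $m_{cv}\to\infty$ with $m_{cv}=o(N)$, there is a transition at $m_{cv}\asymp\sqrt N\log N$, and we obtain the exact asymptotic length on both sides of it for every $b\in(0,1)$. Below the transition, the length decays only logarithmically, and knowing $\bs\Phi_{cv}$ in addition to the residual does not help. This result also sharpens the rate of \cite{KotekalGao2024} to an exact constant, for iid contamination with a known centre, and covers $b\ge1/2$. Above the transition, the correlations between the rows of $\bs\Phi_{cv}$ reveal $\eps$. The optimal length is then governed by the Fisher information of the residual rather than its variance. We also let $b$ approach one, without Gaussian noise, and find when estimating $\eps$ costs nearly as many measurements as recovering the entire error vector.

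\section{Problem Formulation and Motivation}
\label{sec:problem}
As in \cite{GBR2021}, the entries of $\bs\Phi$ are iid $\Nc(0,1/m)$ and the Gaussian noise has variance $\sigma^2/m$. The estimate $\hat{\bs x}$ is computed without the CV data, so we treat $\bs\Delta:=\bs x-\hat{\bs x}$ as a fixed unknown vector. Write $n:=m_{cv}$, $\bs A:=\sqrt m\,\bs\Phi_{cv}$ and $\bs r:=\sqrt m(\bs y_{cv}-\bs\Phi_{cv}\hat{\bs x})$. Then
\begin{equation}
\bs r=\bs{A\Delta}+\sigma\bs\zeta+\bs\xi,
\label{eq:model}
\end{equation}
where $\bs A\in\R^{n\times N}$ and $\bs\zeta$ have iid standard Gaussian entries, the impulses $\xi_i$ are iid with law $Q$, and $\bs A,\bs\zeta,\bs\xi$ are independent. We assume only that $Q$ belongs to
\[
\Pb:=\{\text{probability laws } Q \text{ on }\R:\ Q(\{0\})\ge\alpha\},\qquad \alpha:=1-b\in(0,1).
\]
This class contains the impulse model of \cite{GBR2021}, and it imposes no symmetry or moment condition. Let $\Nc_u$ denote $\Nc(0,u)$. The $r_i$ are iid with law $Q*\Nc_v$, where $v:=\eps^2+\sigma^2$ is assumed positive.

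The $\ell_1$ CV error can rank reconstructions because the same impulses enter each of their residuals. No such cancellation occurs for a single reconstruction: in \cite{GBR2021} the mean of the $\ell_1$ CV error contains the term $b\,m_{cv}\mu_g$, where $\mu_g$ is the impulse amplitude. We therefore allow every function of $(\bs A,\bs r)$. Fix $\sigma\ge0$, $b\in(0,1)$ and $\gamma\in(0,1/2)$. The \emph{optimal relative length} $w^*=w^*(n,N)$ is the infimum of those $w$ for which some interval $\mathcal C=\mathcal C(\bs A,\bs r)$ satisfies
\begin{equation}
\Pr\big(\eps^2\in\mathcal C\ \text{ and }\ |\mathcal C|\le wv\big)\ge1-\gamma\qquad\text{for all }\bs\Delta\text{ and all }Q\in\Pb .
\label{eq:wstar}
\end{equation}
The interval may use $\sigma$ and $b$. We assume no sparsity in \eqref{eq:wstar}, since a certificate should remain valid when the sparsity assumption behind $\hat{\bs x}$ fails.

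We write $\widehat Q$ for the characteristic function of $Q$, $z$ for the $1-\gamma/2$ quantile of $\Nc_1$, and $J(\cdot)$ for the Fisher information $\int (p')^2/p$ of a measure with density $p$. Put
\[
J_b:=\inf_{Q\in\Pb}J(Q*\Nc_1).
\]
This is a classical constant \cite{BickelCollins1983}. It satisfies $J_b\ge2\alpha^2/\pi$, because $2\alpha/\sqrt{2\pi}\le 2\sup p\le\int|p'|\le\sqrt J$.

\section{Theoretical Results}
Lemma 1 measures how much Gaussian variance the impulses can conceal. Theorem 1 converts this into the optimal length below the transition. Lemma 2 gives the distribution of a statistic that uses $\bs A$, and Theorem 2 shows that the resulting interval is optimal above the transition. Theorem 3 treats impulse rates near one.

Call $\kappa>0$ \emph{hidden at rate $b$} if there are $P,Q\in\Pb$ with
\begin{equation}
\widehat P(t)=e^{-\kappa t^2}\widehat Q(t)\qquad\text{for }|t|\le1,
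\label{eq:hidden}
\end{equation}
and let $\kappa_b$ be the supremum of such $\kappa$. Let $\mathcal S$ be the real Schwartz functions whose Fourier transforms are supported in $[-1,1]$, and write $f_\kappa:=f*\Nc_{2\kappa}$.

\textbf{Lemma 1:}
(a) If $b\le\sqrt2-1$, then $\kappa_b=-\log(1-2b)$, and this value is itself hidden at rate $b$.
(b) For every $b$ we have $0<\kappa_b\le\pi/\alpha^2$, and $\alpha^2\kappa_b\to\pi$ as $b\to1$.
(c) Every $\kappa\in(0,\kappa_b)$ is hidden at some rate $b'<b$. For every $\kappa>\kappa_b$ there are $f\in\mathcal S$ and $\delta>0$ such that $\int f\,dP-\int f_\kappa\,dQ\ge\delta$ for all $P,Q\in\Pb$. $\blacksquare$

Our first interval inverts a confidence band, in the manner of \cite{Donoho1988}. Let $F_n$ be the empirical distribution function of the $r_i$, let $d_n:=\sqrt{\log(2/\gamma)/(2n)}$, and put
\[
\mathcal V:=\Big\{u>0:\ \sup_t\big|F_n(t)-(Q*\Nc_u)(-\infty,t]\big|\le d_n\text{ for some }Q\in\Pb\Big\}.
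\]
Define $\mathcal C_1:=[\inf\mathcal V-\sigma^2,\ \sup\mathcal V-\sigma^2]$, which is empty if $\mathcal V$ is.

\textbf{Theorem 1:} Fix $b,\gamma,\sigma$ and let $n\to\infty$.
(a) For any $N$, the interval $\mathcal C_1$ satisfies \eqref{eq:wstar} with $w=(2\kappa_b+o(1))/\log n$. Its coverage is at least $1-\gamma$ for every $n$.
(b) If $n/\log n=o(\sqrt N)$, then
\[
w^*=(1+o(1))\,\frac{2\kappa_b}{\log n}.
\]
If only $n/\log n=O(\sqrt N)$, then $w^*$ still has order $1/\log n$. $\blacksquare$

The constant has a simple interpretation when $b\le\sqrt2-1$. The mean of $\cos(tr_i)$ lies between $(1-2b)e^{-vt^2/2}$ and $e^{-vt^2/2}$, and it can be measured until $vt^2$ reaches about $\log n$. Theorem 1 says that no use of the other frequencies, or of $\bs A$, improves on this. The least favourable laws contain small impulses as well as large ones. Thus the result does not conflict with \cite{GBR2021}, where the impulses are assumed large and their law is known.

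Our second interval uses $\bs A$. Fix nonzero functions $\psi_1,\psi_2,\dots$ that are dense in $C_c^\infty(\R)$ for the norm $\|\psi\|_\infty+\|\psi'\|_\infty$, and fix an integer $M$. Let $t_0$ be the $\lceil n/M\rceil$-th smallest $|r_i|$. Consider the functions $\psi=\psi_k(\cdot/t)$, where $k\le M$ and $t$ is a power of two in $[t_0/4,\,2Mt_0]$. Among those that do not vanish at every $r_i$, choose the one that maximizes
\[
\hat J:=\frac{\big(\sum_i\psi'(r_i)\big)^2}{n\sum_i\psi(r_i)^2}.
\]
Let $\bs\omega$ be the vector $(\psi(r_i))_{i\le n}$ scaled to unit length, and define
\begin{equation}
\mathcal C_2:=\Big\{e\in\R:\ \big|\,\|\bs A^T\bs\omega\|_2^2-N-n\hat Je\,\big|\le z\sqrt{2N}\Big\},\qquad |\mathcal C_2|=\frac{2z\sqrt{2N}}{n\hat J}.
\label{eq:C2}
\end{equation}
With $\psi(t)=t$, the centre of $\mathcal C_2$ would essentially be the moment estimator of \cite{Dicker2014}. Learning $\psi$ from the data follows the ideas of adaptive estimation and score matching \cite{Bickel1982,Hyvarinen2005}.

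\textbf{Lemma 2:} Fix $b$ and $M\ge2/\alpha$, and let $n\to\infty$ with $n=o(N)$.
(a) Uniformly over $\bs\Delta$, $\sigma$ and $Q\in\Pb$,
\[
\frac{\|\bs A^T\bs\omega\|_2^2-N-n\hat J\eps^2}{\sqrt{2N}}\ \Longrightarrow\ \Nc(0,1),
\]
so the coverage of $\mathcal C_2$ tends to $1-\gamma$.
(b) Given $\eta>0$, if $M$ is large enough in terms of $b$ and $\eta$, then $\Pr(\hat J\ge(1-\eta)J_b/v)\to1$ with the same uniformity.
(c) Given $\eta>0$, $v_0>0$ and $Q_0\in\Pb$, if $M$ is large enough, then $\Pr(\hat J\ge(1-\eta)J(Q_0*\Nc_{v_0}))\to1$. This holds uniformly for $v$ near $v_0$ and for $Q\in\Pb$ near $Q_0$ in total variation. $\blacksquare$

\textbf{Theorem 2:} Fix $b,\gamma,\sigma$, and let $n\to\infty$ with $n=o(N)$ and $\sqrt N=o(n/\log n)$.
(a) Fix $\eps_0>0$, an impulse law $Q$ and $\delta>0$, and put $v_0=\eps_0^2+\sigma^2$. Suppose that an interval satisfies $\Pr(\eps^2\in\mathcal C,\ |\mathcal C|\le\ell_n)\ge1-\gamma-o(1)$, uniformly over $\bs\Delta$ with $|\eps-\eps_0|\le\delta$ and over impulse laws within total variation distance $\delta$ of $Q$. Then
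\[
\ell_n\ge(1-o(1))\,\frac{2z\sqrt{2N}}{n\,J(Q*\Nc_{v_0})}.
\]
(b) The optimal relative length is
\[
w^*=(1+o(1))\,\frac{2z\sqrt{2N}}{n\,J_b}.\qquad\blacksquare
\]

By Lemma 2, $\mathcal C_2$ attains both bounds up to a factor that tends to one as $M$ grows. The lower bounds allow $\sigma$ to be known, whereas $\mathcal C_2$ does not use it. Compared with the moment estimator, the factor $E[r_i^2]$ is replaced by $1/J(Q*\Nc_v)$. The former can be infinite, while the latter is at most $\pi v/(2\alpha^2)$ for any impulse amplitude.

The last result is non-asymptotic, and it allows sparsity to be exploited. Let $\sigma=0$ and $1\le s\le N$. Let $n^*$ be the least $n$ for which some estimator satisfies $\Pr(\eps/2\le\hat\eps\le2\eps)\ge0.9$ for every $s$-sparse $\bs\Delta\ne\bs0$ and every $Q\in\Pb$.

\textbf{Theorem 3:} Let $\sigma=0$ and $L:=\log(2N/\alpha)$. There are absolute constants $c,C>0$ such that, for all $s,N,\alpha$,
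\[
c\min\Big\{e^{c/\alpha^2},\ \frac{s}{\alpha\sqrt L},\ \frac{\sqrt N}{\alpha^2L}\Big\}\ \le\ n^*\ \le\ C\min\Big\{e^{C/\alpha^2},\ \frac s\alpha,\ \frac{\sqrt N\,L}{\alpha^2}\Big\}.\qquad\blacksquare
\]

The three upper bounds come from the distribution of the residuals, from exact recovery of $\bs\Delta$ by exhaustive search, and from the correlations between rows. The first term drops out once $\alpha$ is below a small multiple of $L^{-1/2}$. If in addition $\alpha\le\sqrt N/s$, then estimating the single number $\eps$ needs as many measurements as recovering $\bs\Delta$, up to a factor $O(L)$. If instead $\alpha\ge\sqrt N/s$, then about $\sqrt N/\alpha^2$ measurements are needed. This is the order of the statistical query bound in \cite{DGKLP2025}, but here it applies to all estimators, whatever their running time.

\section{Proofs}
\label{sec:proof}
We first record two facts used in the lower bounds. Positive constants $c,C$ may change from line to line. We also use two standard bounds for a $k\times l$ standard Gaussian matrix $\bs X$ \cite{DavidsonSzarek2001,Vershynin2018}. If $k\le l$, its singular values lie within $\sqrt k+t$ of $\sqrt l$ with probability at least $1-2e^{-t^2/2}$. For any fixed $\bs D$, Chevet's inequality gives $E\|\bs{DX}\|\le\|\bs D\|_F+\sqrt l\,\|\bs D\|$.

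\textbf{Remark 1:} Let $\mu,\nu$ be probability laws with $\widehat\mu=\widehat\nu$ on $[-T,T]$, and suppose that $T_1:=T\sqrt u\ge2$. Let $\mathsf c_u$ be the Cauchy density of scale $\sqrt u$. Then, pointwise,
\begin{equation}
|(\mu-\nu)*\Nc_u|\le CT_1^2e^{-(T_1-1)^2/2}\,(\mu+\nu)*\mathsf c_u .
\label{eq:band}
\end{equation}
To see this, scale so that $u=1$. Take a smooth even $\chi$ that is $0$ for $|t|\le T-1$ and $1$ for $|t|\ge T$, with $\chi,\chi',\chi''$ bounded by an absolute constant. If $\widehat k(t)=\chi(t)e^{-t^2/2}$, then $(\mu-\nu)*\Nc_1=(\mu-\nu)*k$, and
$(1+x^2)|k(x)|\le\int(|\widehat k|+|\widehat k''|)\le CT^2e^{-(T-1)^2/2}$.

\textbf{Remark 2:} Fix $\eps_0>0$ and $\eta\in(0,1)$, and put $v_0=\eps_0^2+\sigma^2$, $u=(1-\eta)v_0$ and $\bs G=\bs{AA}^T/N-\bs I$. Let $H(\tau,Q)$ be the law of $(\bs A,\bs r)$ when $\bs\Delta\sim\Nc(\bs0,(\eps_0^2-\tau)\bs I/N)$ and the impulse law is $Q$. Then $\eps^2=\eps_0^2-\tau+O_P(N^{-1/2})$. Given $\bs A$, the vector $\bs r-\bs\xi$ is Gaussian with covariance $(v_0-\tau)\bs I+(\eps_0^2-\tau)\bs G$.

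Suppose that $n=o(N)$ and $0\le\tau\to0$. The event $\mathcal E:=\{\|\bs G\|\le\eta/2\}$ has probability tending to one, and on it this covariance is eventually at least $u\bs I$. Splitting off the component $\Nc(\bs0,u\bs I)$ gives, for any laws $P,P'$,
\begin{equation}
\TV\big(H(\tau,P),H(\tau,P')\big)\le\TV\big((P*\Nc_u)^{\otimes n},(P'*\Nc_u)^{\otimes n}\big)+o(1).
\label{eq:replace}
\end{equation}
Thus the error vector itself smooths the impulses, even when $\sigma=0$. Finally, under $H(\tau,Q*\Nc_\tau)$ the law of $\bs r$ given $\bs A$ is
\begin{equation}
\Nc\big(\bs0,\ v_0\bs I+(\eps_0^2-\tau)\bs G\big)*Q^{\otimes n}.
\label{eq:cond}
\end{equation}

\subsection{Proof of Lemma 1}
\emph{Part (a).} Since $|\widehat P(1)|\ge1-2b$ and $|\widehat Q(1)|\le1$, \eqref{eq:hidden} forces $e^{-\kappa}\ge1-2b$. Now let $e^{-\kappa}=1-2b$ with $b\le\sqrt2-1$. Then $\kappa<2$ and $\tanh(\kappa/2)=b/\alpha\le1/\sqrt2$. For $t\in[0,1]$ put $y=t-1/2$ and
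\[
q(t):=\frac{\alpha\,e^{\kappa(y^2+1/4)}}{\cosh(\kappa y)},\qquad p(t):=e^{-\kappa t^2}q(t)=\alpha\big(1-\tanh(\kappa y)\big).
\]
Note that $p(0)=q(0)=1$. Extend $q$ with period $1$, which makes it even, and extend $p$ evenly with period $2$. We show that both have nonnegative Fourier coefficients.

We have $(\log q)''\ge2\kappa-\kappa^2\ge0$ on $[0,1]$, so $q$ is convex there. Hence, for $k\ne0$,
\[
q_k:=\int_0^1q(t)\cos(2\pi kt)\,dt=\frac1{(2\pi k)^2}\int_0^1q''(t)\big(1-\cos(2\pi kt)\big)dt\ge0 .
\]
Also $q_0\ge\alpha$, because $q(t)=2\alpha/(e^{-\kappa t^2}+e^{-\kappa(1-t)^2})\ge\alpha$.

Next let $p_k:=\int_0^1p(t)\cos(\pi kt)\,dt$. By symmetry about $1/2$, we have $p_0=\alpha$ and $p_k=0$ for even $k\ne0$. Put $S(t)=1/\cosh^2(\kappa y)$, so that $p'=-\alpha\kappa S$ and $\int_0^1|S'|=2(1-S(0))$. For odd $k$, two integrations by parts give
\[
p_k=\frac{\alpha\kappa}{(\pi k)^2}\Big(2S(0)+\int_0^1S'(t)\cos(\pi kt)\,dt\Big)\ge\frac{\alpha\kappa}{(\pi k)^2}\big(4S(0)-2\big)\ge0,
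\]
since $S(0)=1-(b/\alpha)^2\ge1/2$. Both Fourier series converge absolutely. Therefore $P=\sum_{k\in\mathbb Z}p_k\delta_{\pi k}$ and $Q=\sum_{k\in\mathbb Z}q_k\delta_{2\pi k}$ belong to $\Pb$ and satisfy \eqref{eq:hidden}.

\emph{Part (b).} Positivity follows from (a), as $\Pb$ grows with $b$. For the Fej\'er kernel $f(x)=(\sin(x/2)/(x/2))^2$, \eqref{eq:hidden} gives
\[
\alpha\le\int f\,dP=\int f_\kappa\,dQ\le\frac{\int f}{\sqrt{4\pi\kappa}}=\sqrt{\pi/\kappa}.
\]
For the converse, fix $\eta>0$ and a Schwartz probability density $h$ with $\widehat h$ supported in $[-\eta,\eta]$. With $d=2\pi/(1+\eta)$, put
\[
Q=\alpha\delta_0+b\,h(x)\,dx,\qquad P=\alpha\Nc_{2\kappa}+b\,d\sum_{k\in\mathbb Z}h_\kappa(kd)\,\delta_{kd}.
\]
Poisson summation gives \eqref{eq:hidden}, and in particular $P$ has mass one. As $\kappa\to\infty$, we have $P(\{0\})=(1+o(1))\,b\sqrt{\pi/\kappa}/(1+\eta)$. This exceeds $\alpha$ for $\kappa=\pi/((1+2\eta)\alpha)^2$ and $b$ near one.

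\emph{Part (c).} Functions in $\mathcal S$ vanish at infinity, so $\inf f\le0\le\sup f_\kappa$, with two equalities only for $f=0$. Define
\[
D(\kappa):=\sup_{f\in\mathcal S\setminus\{0\}}\frac{f(0)-f_\kappa(0)}{\sup f_\kappa-\inf f}.
\]
Taking $\widehat f\ge0$ shows that $D(\kappa)>0$. Let $\mathcal K$ be the set of measures that have mass at most one and dominate $\alpha\delta_0$. It is convex and vaguely compact. The functional $\ell_f(P,Q):=\int f\,dP-\int f_\kappa\,dQ$ is continuous on $\mathcal K^2$, and
\begin{equation}
\min_{\mathcal K^2}\ell_f=\alpha\big(f(0)-f_\kappa(0)\big)-b\big(\sup f_\kappa-\inf f\big).
\label{eq:margin}
\end{equation}

We claim that $\kappa$ is hidden at rate $b$ if and only if $D(\kappa)\le b/(1-b)$. If $\kappa$ is hidden, all the $\ell_f$ have a common zero, and \eqref{eq:margin} gives the inequality. Conversely, a common zero in $\mathcal K^2$ satisfies \eqref{eq:hidden}. Its two measures then have equal mass, and normalizing them shows that $\kappa$ is hidden. So if $\kappa$ is not hidden, compactness gives finitely many $\ell_f$ without a common zero. Their joint range is a compact convex set that misses the origin. Separating it from the origin gives $f\in\mathcal S$ for which \eqref{eq:margin} is positive. This proves the claim, and also the second assertion of (c).

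For the first assertion it now suffices to show that $D$ is finite and strictly increasing. Given $f$, put $F=(f-\inf f)/(\sup f_\kappa-\inf f)$. Then $F\ge0$, $0\le F_\kappa\le1$, and the ratio defining $D$ equals $F(0)-F_\kappa(0)$. We have $F=F_\kappa*k$ for a fixed Schwartz function $k$ with $\widehat k(t)=e^{\kappa t^2}$ on $[-1,1]$. Thus $F$ and $F'$ are bounded in terms of $\kappa$ alone, and $D(\kappa)<\infty$.

Let $\kappa'>\kappa$ and $\lambda=\sqrt{\kappa/\kappa'}$. Choose a Schwartz function $K$ with $K(0)=1$, $0\le K<1$ elsewhere, and $\widehat K$ supported in $|t|\le1/\lambda-1$. The normalized squared modulus of the transform of a narrow nonnegative bump has these properties. Then $\tilde f(x):=(FK)(\lambda x)$ lies in $\mathcal S$, is nonnegative, and satisfies $\tilde f_{\kappa'}(x)=(FK)_\kappa(\lambda x)\le1$. For any $f$ whose ratio is at least $D(\kappa)/2$, it follows that
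\[
D(\kappa')\ge F(0)-F_\kappa(0)+\int F(1-K)\,d\Nc_{2\kappa}.
\]
Since $F(0)\ge D(\kappa)/2$ and $F'$ is bounded, the integral is at least a positive constant that does not depend on $f$. Hence $D(\kappa')>D(\kappa)$. $\blacksquare$

\subsection{Proof of Theorem 1}
\emph{Part (a).} The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart1990} bounds by $2e^{-2nd_n^2}=\gamma$ the probability that $F_n$ is farther than $d_n$ from the true distribution function. So $v\in\mathcal V$ with probability at least $1-\gamma$.

Fix $\kappa>\kappa_b$, and take $f,\delta$ from Lemma 1(c). Let $u<u'$ belong to $\mathcal V$, with corresponding laws $P,Q$. Put $T^2=2\kappa/(u'-u)$ and $\Theta=uT^2$, and define $\psi$ by $\widehat\psi(t)=e^{\Theta t^2/2}\widehat f(t)$. Then $\psi*\Nc_\Theta=f$ and $\psi*\Nc_{\Theta+2\kappa}=f_\kappa$. Since $\Pb$ is invariant under dilation,
\begin{equation}
\delta\le\int\psi(Tx)\,d(P*\Nc_u-Q*\Nc_{u'})(x)\le2d_n\|\psi'\|_1\le C_f\,d_n(1+\Theta)e^{\Theta/2}.
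\label{eq:theta}
\end{equation}
The second step is integration by parts. The third uses $\|h\|_1\le C(\|\widehat h\|_2+\|\widehat h'\|_2)$, and $C_f$ depends only on $f$. Thus $\Theta\ge(1-o(1))\log n$, and $(u'-u)/u=2\kappa/\Theta\le(2\kappa+o(1))/\log n$, with a deterministic $o(1)$. When $v\in\mathcal V$, this also bounds $|\mathcal C_1|/v$. Now let $\kappa\downarrow\kappa_b$.

\emph{Part (b).} Either hypothesis implies $n=o(N)$, so Remark 2 applies, and we use its notation. Fix $\kappa<\kappa_b$, and take $P,Q\in\mathcal P_{b'}$ satisfying \eqref{eq:hidden} with $b'<b$. Put
\[
T^2=(1+\eta)(\log n)/u,\qquad\tau=2\kappa/T^2 .
\]
Let $P_T,Q_T$ be the images of $P,Q$ under $x\mapsto x/T$. The laws $\mu=P_T$ and $\nu=Q_T*\Nc_\tau$ have the same transform on $[-T,T]$. Define $\beta>0$ by $(1-\beta)(1-b')=\alpha$, and put
\[
R=\tfrac12(\mu+\nu)*\mathsf c_u,\qquad Q'=(1-\beta)Q_T+\beta R,\qquad P'=(1-\beta)P_T+\beta R*\Nc_\tau .
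\]
Both $P'$ and $Q'$ lie in $\Pb$. The densities of $P'*\Nc_u$ and $Q'*\Nc_{\tau+u}$ differ by $(1-\beta)(\mu-\nu)*\Nc_u$. Each is at least $\beta R*\Nc_{\tau+u}\ge c\beta R$, because $\mathsf c_u*\Nc_{\tau+u}\ge c\,\mathsf c_u$ when $\tau\le u$. By \eqref{eq:band}, their $\chi^2$ divergence is at most
\[
C\beta^{-1}(\log n)^2\exp\Big(-\big(\sqrt{(1+\eta)\log n}-1\big)^2\Big)=o(1/n).
\]
So \eqref{eq:replace} shows that $H(\tau,P')$ is within $o(1)$ of $H(\tau,Q'*\Nc_\tau)$.

By \eqref{eq:cond}, the latter law differs from $H(0,Q')$ only by $\tau\bs G$ in the Gaussian covariance. On $\mathcal E$ both covariances are at least $u\bs I$, so the conditional Kullback--Leibler divergence is at most $C\tau^2\|\bs G\|_F^2/u^2$. Since $E\|\bs G\|_F^2=(n^2+n)/N$, Pinsker's inequality gives
\begin{equation}
\TV\big(H(\tau,P'),H(0,Q')\big)\le\frac{C\kappa n}{\sqrt N\log n}+o(1).
\label{eq:tv1}
\end{equation}

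Suppose that \eqref{eq:wstar} holds along a subsequence with $wv_0\le(1-\eta)\tau$. We have $N^{-1/2}=o(\tau)$, and $v=v_0+o_P(1)$ under both laws. The midpoint of $\mathcal C$ therefore identifies the correct law with probability at least $1-\gamma-o(1)$ under each. The left side of \eqref{eq:tv1} is then at least $1-2\gamma-o(1)$.

If $n/\log n=o(\sqrt N)$, this is a contradiction. Hence $\liminf w^*\log n\ge2\kappa(1-\eta)^2/(1+\eta)$, and we let $\eta\downarrow0$ and $\kappa\uparrow\kappa_b$. If $n/\log n=O(\sqrt N)$, the contradiction holds for a sufficiently small fixed $\kappa$. $\blacksquare$

\subsection{Proof of Lemma 2}
The construction is equivariant under scaling by powers of two, so we may assume that $v\in[1/2,8]$, and that $v_0\in[1,4]$ in part (c). We have $\Pr(|r_i|\le\sqrt v/M)\le0.8/M$ and $\Pr(|r_i|\le\sqrt v)\ge0.68\alpha\ge1.36/M$. Hence $t_0\in[\sqrt v/M,\sqrt v]$ with probability tending to one. On this event the scale $t=1$ is a candidate, and all candidate functions lie in a fixed finite set. All estimates below are uniform over that set and over the parameters.

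\emph{Part (a).} Let $\bs g=\bs{A\Delta}/\eps$, or let $\bs g$ be the first column of $\bs A$ if $\eps=0$. The part of $\bs A$ acting on the other $N-1$ orthogonal directions is independent of $(\bs g,\bs r)$. As $\bs\omega$ is a unit vector determined by $\bs r$, we have the exact identity
\begin{equation}
\|\bs A^T\bs\omega\|_2^2=\langle\bs g,\bs\omega\rangle^2+\chi^2_{N-1},
\label{eq:chi}
\end{equation}
where the $\chi^2$ variable is independent of $(\bs g,\bs r)$.

For a fixed $\psi$, Gaussian integration by parts gives $E[g_i\psi(r_i)]=\eps E[\psi'(r_i)]$. Therefore
\[
\sum_ig_i\psi(r_i)=\eps\sum_i\psi'(r_i)+O_P(\sqrt n).
\]
Also $E[\psi(r_i)^2]\ge\alpha\int\psi^2d\Nc_v\ge c$, so $\sum_i\psi(r_i)^2\ge cn/2$ with probability tending to one. These statements hold simultaneously over the finite set, and hence for the selected $\psi$. Thus $\langle\bs g,\bs\omega\rangle^2=n\hat J\eps^2+O_P(\sqrt n)$. Since $n=o(N)$, part (a) follows from \eqref{eq:chi} and the central limit theorem (CLT).

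\emph{Parts (b) and (c).} For $Q$ in the compact set $\mathcal K$ from the proof of Lemma 1, define
\[
J_M(v,Q):=\max_{k\le M}\int(2\psi_k'-\psi_k^2)\,d(Q*\Nc_v).
\]
The inequality $x^2/y\ge2x-y$ and the law of large numbers give $\hat J\ge J_M(v,Q)-o_P(1)$. Each $J_M$ is continuous on $[1/2,8]\times\mathcal K$. If $p$ is the density of $Q*\Nc_v$, then
\[
\int(2\psi'-\psi^2)p=J(Q*\Nc_v)-\int(\psi+p'/p)^2p .
\]
Since $C_c^\infty$ is dense in $L^2(p)$, it follows that $J_M(v,Q)\uparrow J(Q*\Nc_v)$. Together with continuity, this proves (c).

The limit is at least $J_b/v$ on all of $\mathcal K$. Indeed, any missing mass of $Q$ can be restored as a multiple of $\Nc_V$. By subadditivity of $J$ this raises the information by at most $1/V$, and $V$ is arbitrary. The increasing open sets $\{vJ_M>(1-\eta/2)J_b\}$ therefore cover $[1/2,8]\times\mathcal K$. By compactness one of them is the whole space, which proves (b). $\blacksquare$

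\subsection{Proof of Theorem 2}
Use the notation of Remark 2, and write $J_u:=J(Q*\Nc_u)$. Fix $h_0\in(0,2z)$ and an integer $K$, and put
\[
\tau=\frac{h_0\sqrt{2N}}{nJ_u}.
\]
The hypotheses give $\tau\log n\to0$ and $\tau\sqrt N\to\infty$. We show that $K+1$ values of $\eps^2$ at spacing $\tau$ cannot be told apart with probability $1-\gamma$.

\emph{Step 1: reduction to a simpler experiment.} Put $T^2=4(\log n)/u$ and $\kappa=\tau T^2/2$, which tends to zero. By Lemma 1(a), $\kappa$ is hidden at the rate $b'=(1-e^{-\kappa})/2\to0$. Let $P^\circ,Q^\circ$ be the corresponding laws after the dilation $x\mapsto x/T$, and define
\[
Q_j:=Q*(P^\circ)^{*j}*(Q^\circ)^{*(K-j)},\qquad j=0,\dots,K.
\]
Then $\TV(Q_j,Q)\le Kb'\to0$, and $Q_j$ has the same transform as $Q_0*\Nc_{j\tau}$ on $[-T,T]$. By \eqref{eq:band}, these two laws are within total variation $o(1/n)$ after convolution with $\Nc_u$. So \eqref{eq:replace} shows that $H(j\tau,Q_j)$ is within $o(1)$ of $H(j\tau,Q_0*\Nc_{j\tau})$.

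Let $\mathsf P_j$ be the law of $(\bs A,\bs r^\circ)$, where on $\mathcal E$
\[
\bs r^\circ\mid\bs A\ \sim\ \Nc(\bs0,u\bs I-j\tau\bs G)*Q^{\otimes n},
\]
and off $\mathcal E$ the covariance is $u\bs I$. On $\mathcal E$, add to $\bs r^\circ$ an independent $\Nc(\bs0,\eta v_0\bs I+\eps_0^2\bs G)$ vector and iid noise with law $(Q^\circ)^{*K}$. By \eqref{eq:cond}, the result has the conditional law prescribed by $H(j\tau,Q_0*\Nc_{j\tau})$. This operation does not depend on $j$. So identifying $j$ from $H(j\tau,Q_j)$ is at least as hard as identifying it from $\mathsf P_j$, up to $o(1)$.

\emph{Step 2: the likelihood ratios.} Work under $\mathsf P_0$, where $\bs r^\circ=\bs Z+\bs\xi$ with $\bs Z\sim\Nc(\bs0,u\bs I)$, and $(\bs Z,\bs\xi)$ is independent of $\bs A$. Let $\mu_i=E[Z_i\mid r_i^\circ]$. This equals $-up'(r_i^\circ)/p(r_i^\circ)$, where $p$ is the density of $Q*\Nc_u$, so $\vartheta:=E[\mu_i^2]=u^2J_u$. Let $\bs Z'$ be a conditionally independent copy of $\bs Z$ given $(\bs A,\bs r^\circ)$. With $\bs A_k$ denoting the $k$-th column of $\bs A$, put
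\[
X(\bs U):=\frac{\sqrt{N/2}}{n}\,\bs U^T\bs{GU}=\frac1{\sqrt{2N}}\sum_{k=1}^N\frac{\langle\bs A_k,\bs U\rangle^2-\|\bs U\|_2^2}{n}.
\]
For fixed vectors these are normalized sums of $N$ iid terms, and $X(\bs U),X(\bs V)$ have covariance $(\langle\bs U,\bs V\rangle/n)^2$. We also have $E[Z_iZ_i']=E[Z_i\mu_i]=\vartheta$. The law of large numbers, followed by Lyapunov's CLT conditionally on $(\bs\mu,\bs Z,\bs Z')$, gives
\begin{equation}
\big(X(\bs\mu),X(\bs Z),X(\bs Z')\big)\Longrightarrow(Y,\ Y+Y_1,\ Y+Y_2).
\label{eq:joint}
\end{equation}
Here $Y\sim\Nc_{\vartheta^2}$ and $Y_1,Y_2\sim\Nc_{u^2-\vartheta^2}$ are independent.

Fix $j$, and put $h=jh_0$ and $\bs B=j\tau\bs G/u$. Let $\Lambda$ be the likelihood ratio of $\Nc(\bs0,u(\bs I-\bs B))$ to $\Nc(\bs0,u\bs I)$ at $\bs Z$, with $\Lambda=1$ off $\mathcal E$. Then $d\mathsf P_j/d\mathsf P_0=E[\Lambda\mid\bs A,\bs r^\circ]$.

The variance of $\|\bs G\|_F^2$ is $O(n^2/N^2+n^3/N^3)$, so $\|\bs G\|_F^2=(1+o_P(1))n^2/N$. Also $\tr\bs G=O_P(\sqrt{n/N})$. Thus $\|\bs B\|\to0$, $\tr\bs B\to0$ and $\tr\bs B^2\to2h^2u^2/\vartheta^2$ in probability. Consequently $\bs Z^T\bs B^2\bs Z/u=\tr\bs B^2+o_P(1)$. Expanding the determinant and the inverse to second order gives
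\[
\log\Lambda=-\frac{\bs Z^T\bs{BZ}}{2u}-\frac{\tr\bs B^2}4+o_P(1)=-\frac{hX(\bs Z)}\vartheta-\frac{h^2u^2}{2\vartheta^2}+o_P(1).
\]
Both $\Lambda$ and its limit in distribution have mean one, so $\Lambda$ is uniformly integrable.

Let $\lambda_R(x)=\min\{R,\exp(-hx/\vartheta-h^2u^2/(2\vartheta^2))\}$ and $\bar\lambda_R(y)=E[\lambda_R(y+Y_1)]$. Uniform integrability shows that $\limsup_nE|\Lambda-\lambda_R(X(\bs Z))|\to0$ as $R\to\infty$. For fixed $R$, conditional independence and \eqref{eq:joint} give
\begin{align*}
&E\Big[\big(E[\lambda_R(X(\bs Z))\mid\bs A,\bs r^\circ]-\bar\lambda_R(X(\bs\mu))\big)^2\Big]\\
&\qquad=E\Big[\big(\lambda_R(X(\bs Z))-\bar\lambda_R(X(\bs\mu))\big)\big(\lambda_R(X(\bs Z'))-\bar\lambda_R(X(\bs\mu))\big)\Big]\longrightarrow0 .
\end{align*}
Finally, $\bar\lambda_R(y)\uparrow\exp(-hy/\vartheta-h^2/2)$ uniformly on compact sets. With $W_n:=-X(\bs\mu)/\vartheta$, we conclude that
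\begin{equation}
\frac{d\mathsf P_j}{d\mathsf P_0}=\exp\Big(jh_0W_n-\frac{(jh_0)^2}2\Big)+o_P(1),\qquad W_n\Longrightarrow\Nc(0,1).
\label{eq:lan}
\end{equation}
These ratios inherit uniform integrability from $\Lambda$.

\emph{Step 3: part (a).} Let $\varphi$ be the standard Gaussian density. By \eqref{eq:lan}, the probability of identifying $j$, averaged over $j$, is at most
\[
\frac1{K+1}E\Big[\max_j\frac{d\mathsf P_j}{d\mathsf P_0}\Big]\longrightarrow\frac1{K+1}\int\max_j\varphi(x-jh_0)\,dx=\frac{1+K\int_{-h_0/2}^{h_0/2}\varphi}{K+1}.
\]
As $h_0<2z$, this is less than $1-\gamma$ when $K$ is large. Suppose that $\ell_n\le(1-\eta)\tau$ along a subsequence. Under $H(j\tau,Q_j)$ we have $\eps^2=\eps_0^2-j\tau+o_P(\tau)$, so the midpoint of $\mathcal C$ identifies each $j$ with probability at least $1-\gamma-o(1)$. This is a contradiction, and so $\ell_n>(1-\eta)\tau$ eventually.

Now let $h_0\uparrow2z$ and $\eta\downarrow0$. It remains to check that $J_u\to J(Q*\Nc_{v_0})$. Let $\varphi_u$ be the density of $\Nc_u$. By Cauchy--Schwarz, $(p')^2/p\le Q*((\varphi_u')^2/\varphi_u)\le C\,Q*\varphi_{2v_0}$ for $u\in[v_0/2,v_0]$. Dominated convergence completes part (a).

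\emph{Step 4: part (b).} The upper bound follows from Lemma 2(a) and (b), with $z$ in \eqref{eq:C2} replaced by a slightly larger number. For the lower bound, take a law in $\Pb$ for which $v_0J(Q*\Nc_{v_0})$ is close to $J_b$, and mix in a small multiple of $\delta_0$. By convexity of $J$, we obtain $Q$ with $Q(\{0\})>\alpha$ and $v_0J(Q*\Nc_{v_0})\le J_b+\eta$. For small $\delta$, the neighbourhood in part (a) contains only laws from $\Pb$ and has $v\le(1+\eta)v_0$. Apply part (a) with $\ell_n=(1+\eta)v_0w$, and let $\eta\downarrow0$. $\blacksquare$

\subsection{Proof of Theorem 3}
All constants in this proof are absolute. We begin with the three upper bounds.

\emph{The bound $Ce^{C/\alpha^2}$.} Fix $f\in\mathcal S$ with $f\ge0$ and $f(0)=1$. For $\kappa=C/\alpha^2$ we have $\sup f_\kappa\le\|f\|_1/\sqrt{4\pi\kappa}\le\alpha/2$. So \eqref{eq:theta} holds with $\delta=\alpha/2$, where we take $\gamma=0.1$. If $u'\ge2u$, then $\Theta\le2\kappa$, which contradicts \eqref{eq:theta} once $n\ge Ce^{C/\alpha^2}$. Hence $\hat\eps^2=\inf\mathcal V$ succeeds.

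\emph{The bound $Cs/\alpha$.} With probability at least $0.9$ there are $2s+1$ clean measurements, so $\bs\Delta$ fits that many residuals exactly. Suppose that another $s$-sparse vector fits the residuals on a set $I$ of size $2s+1$. Then $\bs A_{I,S}\bs d=\bs\xi_I$ for some $S$ with $|S|\le2s$ and some $\bs d\ne\bs0$. For fixed $I,S,\bs\xi$ this has probability zero, since $\bs A_{I,S}$ is almost surely injective and its range almost surely misses any fixed nonzero vector. Thus $\bs\Delta$ can be recovered exactly.

\emph{The bound $C\sqrt NL/\alpha^2$.} For $t>0$, let $\bs\omega_t$ be $\bs r/t$ with its entries clipped to $[-1,1]$. Let $\hat p_t$ be the fraction of the $|r_i|$ that are at most $t$, and put
\[
X_t=\frac{\|\bs A^T\bs\omega_t\|_2^2-(N-1)\|\bs\omega_t\|_2^2}{n^2},\qquad R_t=\frac{\sqrt{\max\{X_t,0\}}}{\hat p_t}.
\]
Fix $t\ge\eps/4$. Then $E[\hat p_t]\ge\alpha/6$. By \eqref{eq:chi}, $X_t-(\langle\bs g,\bs\omega_t\rangle/n)^2$ has second moment at most $2N/n^2$. By Gaussian integration by parts, $\langle\bs g,\bs\omega_t\rangle/n-\eps\hat p_t/t$ has mean zero, and its variance is at most $C/n$. There are $O(L)$ powers of two in $[\eps/4,32\eps/\alpha]$. So for $n\ge C\sqrt NL/\alpha^2$, Chebyshev's inequality and a union bound give $|R_t-\eps/t|\le0.1$ at all of them, with probability at least $0.95$.

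Next, $\Pr(|r_i|\le\alpha\eps/8)\le\alpha/10$ and $\Pr(|r_i|\le\eps)\ge0.68\alpha$. So the $\lceil\alpha n/4\rceil$-th smallest $|r_i|$, denoted by $t_1$, lies in $[\alpha\eps/8,\eps]$ with probability at least $0.95$. Start from the least power of two $t\ge16t_1/\alpha$, which lies in $[2\eps,32\eps/\alpha]$, and halve $t$ until $R_t\ge1$. This stops with $0.9\le\eps/t\le2.2$, and then $|tR_t-\eps|\le\eps/9$.

\emph{The lower bound.} Let $n\ge1$ be at most the claimed lower bound. Put $d=c_1/\sqrt{\log(2n)}$ and $W=c_2d/\alpha$, for small constants $c_1,c_2$ fixed below. The constant $c$ in the theorem is chosen last. Since $\log(2n)\le L$, taking it small makes
\begin{equation}
\frac1W,\qquad\frac n{sW},\qquad\frac n{\sqrt N\,W^2}
\label{eq:small}
\end{equation}
smaller than any prescribed constant.

Draw a uniform support $S$ of size $s$, and let $\bs\Delta_S\sim\Nc(\bs0,\rho^2\bs I/s)$. There is a constant $B$ such that $\rho/B\le\eps\le B\rho$ with probability at least $0.99$, for every $s$. Take $\rho\in\{1,5B^2\}$. A successful estimator identifies $\rho$ with probability at least $0.89$ in each case. It therefore suffices to find, for each $\rho$, an impulse law in $\Pb$ under which $(\bs A,\bs r)$ is within total variation $0.2$ of one common law $\mathsf P_*$. Under $\mathsf P_*$, the vector $\bs r\sim\Nc(\bs0,W^2\bs I)$ is independent of $\bs A$.

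\emph{Step 1: the impulse law.} The hard instance in \cite{DGKLP2025} is a discrete Gaussian. We discretize only a narrow component of a Gaussian, so that few measurements are affected. Write $W^2-\rho^2=4^Kx_0$ with $x_0\in[1,4)$. Put $p_K=1$, and for $1\le k\le K$ put
\[
\theta_k=(k+1)^{-2},\qquad p_{k-1}=p_k(1-\theta_k)/2,\qquad x_k=\theta_k4^{k-1}x_0 .
\]
The measure $\nu_k:=p_k\Nc_{4^kx_0-x_k}-p_{k-1}\Nc_{4^{k-1}x_0-x_k}$ is nonnegative, because its first term is wider and has the larger density at the origin. Telescoping gives
\begin{equation}
\Nc_{W^2-\rho^2}=p_0\,\Nc_{x_0}+\sum_{k=1}^K\nu_k*\Nc_{x_k}.
\label{eq:layers}
\end{equation}
Since $\prod_{k\ge1}(1-\theta_k)=1/2$, we have $2^{k-K-1}\le p_k\le2^{k-K}$. Thus $p_0\asymp1/W$, $\sum_{k\ge1}p_k/x_k\le C/W$, and every $x_k\ge1/4$.

Let $Q_\rho$ be obtained from \eqref{eq:layers} by replacing $\Nc_{x_0}$ with the law $\mathcal D$ on $d\mathbb Z$ whose weights are proportional to $e^{-t^2/(2x_0)}$. Its atom at zero is at least a constant times $d/W$, so $Q_\rho\in\Pb$ when $c_2$ is small. For $u\le1$, the ratio of the densities of $\mathcal D*\Nc_u$ and $\Nc_{x_0+u}$ at $t$ is proportional to $d\sum_{k\in\mathbb Z}\varphi_{u'}(kd-tx_0/(u+x_0))$, where $u'=ux_0/(u+x_0)\ge u/2$. Poisson summation then gives
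\begin{equation}
\TV(\mathcal D*\Nc_u,\ \Nc_{x_0+u})\le Ce^{-u/d^2}.
\label{eq:disc}
\end{equation}

\emph{Step 2: the discretization cannot be detected.} Label each measurement by the component $k_i$ of \eqref{eq:layers} that generates its noise, and let $I=\{i:k_i=0\}$. Condition on $S$, $\bs A$ and the labels. For $i\notin I$, condition also on $r_i$ and on the part of its noise drawn from the normalized measure $\nu_{k_i}$. These variables have the same joint law with $\bs\Delta$ under the noise laws $Q_\rho$ and $\Nc_{W^2-\rho^2}$. Given them, $\bs\Delta_S$ is Gaussian with inverse covariance
\[
\frac s{\rho^2}\bs I+\sum_{i\notin I}\frac{\bs A_{i,S}^T\bs A_{i,S}}{x_{k_i}}.
\]
Both $E|I|$ and $E\sum_{i\notin I}1/x_{k_i}$ are at most $Cn/W$, which is at most $s/400$ by \eqref{eq:small}. By the inequalities of Markov and Chevet, with probability at least $0.98$ we have $|I|\le s/4$ and the displayed matrix has norm at most $Cs$.

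Outside a further event of probability $0.01$, the least eigenvalue of $\bs A_{I,S}\bs A_{I,S}^T$ is at least a constant times $s$. For large $s$ this is the singular value bound. For the finitely many other $s$ it follows from almost sure full rank. Then $\bs A_{I,S}\bs\Delta_S$ is conditionally Gaussian with covariance at least $u\bs I$, for an absolute constant $u\in(0,1]$. Splitting off $\Nc(\bs0,u\bs I)$ and using \eqref{eq:disc}, we see that replacing $Q_\rho$ by $\Nc_{W^2-\rho^2}$ costs at most $0.03+Cne^{-u/d^2}$ in total variation. This is at most $0.04$ when $c_1$ is small.

\emph{Step 3: the Gaussian model is close to $\mathsf P_*$.} On the event $\eps\le B\rho$, change the noise variance from $W^2-\rho^2$ to $W^2-\eps^2$. By Pinsker's inequality and \eqref{eq:small}, this costs at most
\[
C\sqrt n\,E|\eps^2-\rho^2|/W^2\le C\sqrt{n/s}/W^2\le0.01 .
\]
We now use the second moment method of \cite{ITV2010}. Let $\Lambda_{\bs\Delta}$ be the resulting likelihood ratio with respect to $\mathsf P_*$. Mehler's formula gives $E_*[\Lambda_{\bs\Delta}\Lambda_{\bs\Delta'}]=(1-\langle\bs\Delta,\bs\Delta'\rangle/W^2)^{-n}$. So the truncated prior average $\bar\Lambda:=E_{\bs\Delta}[\Lambda_{\bs\Delta}1_{\{\eps\le B\rho\}}]$ satisfies
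\[
E_*[\bar\Lambda]\ge0.99,\qquad E_*[\bar\Lambda^2]\le E\exp\big(2n|\langle\bs\Delta,\bs\Delta'\rangle|/W^2\big),
\]
where $\bs\Delta'$ is an independent draw from the prior, with support $S'$.

Put $\theta=\min\{s,\sqrt N\}/(2\rho^2)$. The moment generating function of $|S\cap S'|$ is at most that of a $\mathrm{Binomial}(s,s/N)$ variable. Hence
\[
Ee^{\pm\theta\langle\bs\Delta,\bs\Delta'\rangle}=E\big(1-\theta^2\rho^4/s^2\big)^{-|S\cap S'|/2}\le e^{2\theta^2\rho^4/N}\le2 .
\]
Jensen's inequality and \eqref{eq:small} give $E_*[\bar\Lambda^2]\le4^{2n/(\theta W^2)}\le1.001$. Thus $E_*|\bar\Lambda-1|\le0.15$, and the mixture is within total variation $0.08$ of $\mathsf P_*$, including the truncated part of the prior. The costs in Steps 2 and 3 add up to less than $0.2$, as required. $\blacksquare$

\section{Conclusion}
We have determined how accurately held-out Gaussian measurements can certify a recovery error under iid impulse noise of unknown distribution. For a fixed impulse rate and $m_{cv}=o(N)$, the optimal interval shrinks logarithmically until $m_{cv}$ reaches the order $\sqrt N\log N$, and like $\sqrt N/m_{cv}$ afterwards. We obtained the exact constants in both regimes. Without Gaussian noise, and when clean measurements are rare, we also found the number of measurements needed to estimate a sparse error within a factor of two, up to logarithmic factors. The exact constant inside the transition window, the removal of those logarithmic factors, and the case of structured sensing matrices remain open.

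\end{document}
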